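# Convergence to the Truth with Few Reversals: An Upcrossing Inequality for Every World

Claude

*Autonomous unpublished manuscript*

Suppose that each sentence of a language can be decided in the limit by a method of its own. The verdicts of these methods may be jointly inconsistent with the evidence. We show that they can always be replaced by coherent degrees of belief that respect the evidence, converge to the truth on each sentence in every world, and seldom reverse themselves. If a sentence has length $\ell$ and its own method changes its mind $m$ times, its probability crosses any fixed interval only $O(m+\ell)$ times. When the possible data streams form a compact set, these degrees of belief can be obtained by conditioning a suitable countably additive prior. For that prior, convergence to the truth and an upcrossing inequality hold on every stream, with no exceptions of measure zero. The linear dependence on $\ell$ is optimal. We also give an effective version, in which coherence is relative to the theorems proved so far, and we find the cost in retractions of keeping any $k$ accepted universal hypotheses consistent with the evidence.

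## 1. Introduction: Convergence and Vacillation

> The irritation of doubt causes a struggle to attain a state of belief. (Peirce 1877)

Kelly and Glymour (1989) call a learner *AE* convergent if, for each sentence, there is a stage after which its conjectures are right about that sentence. Their paper brings out a difficulty that does not arise for one question at a time. Hypotheses that are separately unrefuted may jointly entail something refuted. So a learner who keeps its theory consistent with the data must sometimes give up a true hypothesis on account of the company it keeps.

In their closing section they ask for an account of the costs of convergence. Time cannot be bounded when crucial evidence may be delayed at will, but changes of mind can be counted (Putnam 1965). Taken alone, a universal hypothesis requires just one. How much more must we vacillate about it if we pursue all questions together and keep our opinions coherent?

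Probability theory seems to have an answer. A Bayesian converges to the truth almost surely (Gaifman and Snir 1982), and the expected number of times her probability for a hypothesis crosses an interval of width $\varepsilon$ is $O(1/\varepsilon)$ (Doob 1953). But both assurances are computed from her own prior, and so are the tail bounds of Dubins (1962) and of Leike and Hutter (2014). They say nothing about the worlds she discounts, which is a standing complaint against them (Kelly 1996; Belot 2013). Juhl (1993) showed that a suitable prior can match the reliability of other methods. The question remains whether reliability and steadiness can be had together, on infinitely many logically related questions, in every world.

We show that they can. On a given sentence, coherent degrees of belief need reverse themselves only a constant times as often as any given method for that sentence, plus an amount proportional to the sentence's length. This holds whenever each sentence is decidable in the limit. For compact sets of data streams, a Bayesian can achieve it. By contrast, on the same sort of problem, a learner whose theories are consistent with the evidence can be forced into a number of retractions exponential in the length.

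Several of our tools are borrowed. Turning oscillation into a gambler's profit is Doob's idea. Using a fixed point theorem to frustrate many gamblers at once goes back to Levin's (1976) neutral measure. It reappears in defensive forecasting (Vovk, Takemura and Shafer 2005) and in logical induction (Garrabrant et al. 2016), the closest precedent for our construction. But a logical inductor remains forever unsure of a true generalization that its data do not entail. Choosing points from shrinking convex sets is studied by Bubeck et al. (2020), who bound total movement in terms of the dimension. Our dimension is infinite, and each coordinate needs its own bound. The new ingredient is a kind of gambler whose failure to profit forces both steadiness and convergence *to the truth*.

## 2. Testers, Credences and Reversals

We keep Kelly and Glymour's setting. Formulas over a countable first-order vocabulary are written in an alphabet of $\kappa$ symbols, and $|s|$ is the length of $s$. We write $\log$ for the logarithm to base 2, and $(x)_+$ for $\max(x,0)$.

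An *environment* for a countable structure lists, in any order, the atomic and negated atomic formulas that are satisfied under some assignment of the variables onto the domain. Identity figures in the evidence if it figures in the language. Since every individual is named, an environment $e$ fixes a truth value $v_e(\phi)\in\{0,1\}$ for every formula $\phi$. Let $e_t$ consist of the first $t$ entries of $e$.

A *problem* consists of a nonempty set $\Omega$ of environments and a set $L$ of sentences. For example, $\Omega$ might contain all environments for the countable models of a background theory. A *history* is a finite initial segment of a member of $\Omega$.

DEFINITION 1. A *tester* for $s$ is a function $a_s$ from histories to $\{0,1\}$ such that, for each $e\in\Omega$, $a_s(e_t)=v_e(s)$ for all but finitely many $t$. The number of $t$ with $a_s(e_{t+1})\ne a_s(e_t)$ is denoted $m(s,e)$.

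An *AE* convergent learner supplies a tester for each $s\in L$: answer 1 just in case the current conjecture entails $s$. Testers for different sentences need not agree with one another in any way.

DEFINITION 2. For a history $\sigma$, let $C_\sigma$ be the closed convex hull of $\{v_e : e\in\Omega \text{ extends } \sigma\}$ in the topology of pointwise convergence. A *credal learner* assigns to each history $\sigma$ a *credence* $p_\sigma\in C_\sigma$. It *converges* iff $p_{e_t}(s)\to v_e(s)$ for every $e\in\Omega$ and $s\in L$.

Each credence is a finitely additive probability on formulas that is certain of logic, of the background knowledge, and of the evidence. The sets $C_\sigma$ are compact and metrizable, and they shrink as $\sigma$ grows. Rounding a convergent credence gives a tester, so the existence of testers is necessary for convergence.

DEFINITION 3. Let $0\le\alpha<\beta\le1$. A sequence of numbers makes $n$ *reversals across* $[\alpha,\beta]$ iff there are stages $t_0<\dots<t_n$ at which it is alternately at most $\alpha$ and at least $\beta$, starting with either.

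Fix a tester for each $s\in L$, and positive *weights* $w(s)$ whose sum is at most 1.

DEFINITION 4. A credal learner is *steady* iff it converges and, for every $e\in\Omega$, every $s\in L$ and every interval of width $\varepsilon$, the number of reversals of $p_{e_t}(s)$ across the interval is at most
$$\frac{130}{\varepsilon}\left(m(s,e)+\log\frac1{w(s)}+2\log\frac8\varepsilon\right).\tag{1}$$

We may always take $w(s)=(2\kappa)^{-|s|}$. Then for a fixed interval the bound is $O(m(s,e)+|s|)$. Alternatively, we may enumerate $L$ as we please and give the $j$th sentence weight $1/(j(j+1))$. The bound is then $O(m(s,e)+\log(j+1))$. In either case $m(s,e)$ counts the mind changes in the actual environment, and need not be bounded over $\Omega$.

## 3. Guards

This section gives a sufficient condition for steadiness. Fix $e\in\Omega$ and any sequence $p_0,p_1,\dots$ of functions from $L$ to $[0,1]$. For a given $s$, call $a_t=a_s(e_t)$ the *presumption* at stage $t$, and call $d_t=|p_t(s)-a_t|$ the *doubt*.

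We attach to $s$ a family of fictitious gamblers, called *guards*. A guard bets on the presumption when doubt is high and sells the bet when doubt is low. Its sales enlarge the amount it may stake. When the presumption changes, that amount is halved.

Formally, a guard is a triple $i=(s,\delta,j)$, where $\delta\in\{1/4,1/8,\dots\}$ and $j$ is an integer with $0\le j\le 1/\delta-3$. Its *band* is $[j\delta,(j+3)\delta]$, and its *threshold* is $\theta=(j+2)\delta$. It has two continuous, nondecreasing ramp functions, with $\mathrm{lo}\le\mathrm{hi}$:

- $\mathrm{hi}(d)$ is 0 for $d\le j\delta$, is 1 for $d\ge(j+1)\delta$, and is linear in between.
- $\mathrm{lo}(d)$ is 0 for $d\le(j+2)\delta$, is 1 for $d\ge(j+3)\delta$, and is linear in between.

A guard enters stage $t$ with a *capacity* $A_t$ and an inherited stake $R_t$. Initially $A_0=w(s)\delta^2$ and $R_0=0$. It proceeds as follows.

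1. Its *stake* $Q_t$ is the point of $[A_t\,\mathrm{lo}(d_t),\,A_t\,\mathrm{hi}(d_t)]$ nearest to $R_t$.
2. Its *sales* are $S_t=(R_t-Q_t)_+$. Put $\bar A_t=A_t+\delta S_t/4$.
3. If $a_{t+1}=a_t$, then $A_{t+1}=\bar A_t$ and $R_{t+1}=Q_t$, and its *fine* is $F_t=0$.
4. If $a_{t+1}\ne a_t$, then $A_{t+1}=\bar A_t/2$ and $R_{t+1}=0$, and $F_t=A_t$.

Its *gain* is
$$G_t=Q_t(d_t-d_t'),\qquad\text{where } d_t'=|p_{t+1}(s)-a_t|.$$

We write $A_t(i)$, and so on, when the guard must be indicated. By induction, $R_t$ and $Q_t$ lie in $[0,A_t]$, and $A_t\le2^tA_0$. Also $\sum_iA_0(i)\le1/2$, since for each $s$ and $\delta$ there are fewer than $1/\delta$ guards. So at any fixed stage the sums over guards below converge absolutely and uniformly. Given the presumptions, each quantity just defined depends continuously on finitely many of the numbers $p_r(s)$.

Let $B_t$ be the set of guards whose presumption has yet to make its last change, that is, those for which $a_{r+1}\ne a_r$ for some $r\ge t$. This set depends only on $e$ and $t$.

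PROPOSITION 1. *Suppose that for every $t$,*
$$\sum_iG_t(i)\le2^{-t-1},\tag{I}$$
$$\sum_{i\notin B_t}Q_t(i)\,\big(d_t(i)-\theta(i)\big)_+\le5\sum_{i\in B_t}A_t(i)+2^{-t}.\tag{II}$$
*Then for each $s\in L$, $p_t(s)$ converges to $v_e(s)$ and obeys the bound (1).*

Condition (I) says that the guards together make almost no profit. Since a guard's capacity grows geometrically with the oscillations it exploits, there can be only logarithmically many of these. Condition (II) says that doubt about settled presumptions must be financed by the guards of unsettled ones. The fines ensure that this source of funds dries up.

*Proof.* Define a guard's *account* by $V_t=4A_t+R_t(\theta-d_t)$. Then $V_0=4A_0$ and $3A_t\le V_t\le5A_t$.

LEMMA a. *For any sequence $p_t$, and for every guard, $V_{t+1}+F_t\le V_t+G_t$.*

If the guard buys, so that $Q_t>R_t$, then $Q_t=A_t\,\mathrm{lo}(d_t)>0$, whence $d_t>\theta$. If it sells, then $Q_t=A_t\,\mathrm{hi}(d_t)<A_t$, whence $d_t<\theta-\delta$. So in all cases $(Q_t-R_t)(d_t-\theta)\ge\delta S_t$. Therefore
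$$4\bar A_t+Q_t(\theta-d_t')=V_t+G_t+\delta S_t-(Q_t-R_t)(d_t-\theta)\le V_t+G_t.$$
If the presumption is unchanged, the left side is $V_{t+1}$. If it changes, the left side is at least $4\bar A_t-A_t\ge2\bar A_t+A_t=V_{t+1}+F_t$. This proves the lemma.

Sum Lemma a over all guards and over $t<n$, and apply (I). We obtain
$$3\sum_iA_n(i)+\sum_{t<n}\sum_iF_t(i)\le4\sum_iA_0(i)+1\le3.\tag{2}$$
In particular, no capacity ever exceeds 1.

*Counting reversals.* A *recovery* for a guard is an interval of stages $[t,t']$ on which the presumption is constant, with $d_t\ge(j+3)\delta$ and $d_{t'}\le j\delta$. In a recovery $Q_t=A_t$ and $Q_{t'}=0$. So the intervening sales total at least $A_t$, and $\bar A_{t'}\ge(1+\delta/4)A_t$. Capacity decreases only through the halving in rule 4. Hence if a guard has $c$ disjoint recoveries, and $m=m(s,e)$, then
$$w(s)\,\delta^2\,(1+\delta/4)^c\,2^{-m}\le1.$$
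Since $\log(1+x)\ge x$ for $0\le x\le1$,
$$c\le\frac4\delta\left(m+\log\frac1{w(s)}+2\log\frac1\delta\right).\tag{3}$$

Given $[\alpha,\beta]$ of width $\varepsilon$, choose $\delta$ with $\varepsilon/8<\delta\le\varepsilon/4$. For this $\delta$, some guard for $s$ has its band inside $[\alpha,\beta]$, and some guard has its band inside $[1-\beta,1-\alpha]$.

Suppose there are $n$ reversals, and group them into $\lfloor n/2\rfloor$ consecutive pairs. The presumption changes during at most $m$ of the pairs. Each remaining pair contains a reversal toward the presumption. This is a recovery for the first guard if the presumption is 0, and for the second if it is 1. The recoveries of each kind are disjoint. So $n\le2m+4c^*+1$, where $c^*$ is the right side of (3). As $1/\delta<8/\varepsilon$, this gives (1).

*Convergence.* If $i\in B_t$, let $r\ge t$ be least with $a_{r+1}\neq a_r$. Then $A_t(i)\le A_r(i)=F_r(i)$. So
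$$\sum_{i\in B_t}A_t(i)\le\sum_{r\ge t}\sum_iF_r(i),$$
and by (2) this tends to 0. Hence the left side of (II) tends to 0.

Fix $s$ and $\delta$, and consider the guard $(s,\delta,0)$. For all large $t$ it lies outside $B_t$, and its presumption is $v_e(s)$. Whenever $d_t\ge3\delta$ at such a stage, its term in (II) is at least $\delta A_t\ge\delta A_02^{-m}$. So $d_t<3\delta$ for all large $t$. Since $\delta$ may be taken arbitrarily small, $p_t(s)\to v_e(s)$. Q.E.D.

For the Bayesian construction we need one more fact. A guard who keeps its presumption, and is at last vindicated, comes out ahead from any starting point.

PROPOSITION 2. *Suppose that $a_t=a_{t+1}=\dots=a_n=p_{n+1}(s)$. Then each guard for $s$ satisfies*
$$\sum_{r=t}^nG_r\ge Q_t(d_t-\theta)_+.$$

*Proof.* Put $d_{n+1}=0$. Slicing the stakes into layers, we have
$$\sum_{r=t}^nG_r=\int_0^\infty\ \sum_{t\le r\le n,\ Q_r>y}(d_r-d_{r+1})\,dy.$$
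Fix $y>0$. The stages in the inner sum fall into maximal runs, and a run $[r_0,r_1-1]$ contributes $d_{r_0}-d_{r_1}$. Either $r_1=n+1$ or the guard sells at $r_1$, so $d_{r_1}<\theta$. If $r_0>t$, the guard buys at $r_0$. Then $d_{r_0}>\theta$ and the contribution is positive.

There is a run with $r_0=t$ exactly when $y<Q_t$. It contributes at least $d_t-\theta$. It also contributes at least 0. This is clear if $r_1=n+1$. Otherwise
$$A_{r_1}\mathrm{hi}(d_{r_1})=Q_{r_1}\le y<Q_t\le A_t\,\mathrm{hi}(d_t)\le A_{r_1}\mathrm{hi}(d_t),$$
so $d_{r_1}<d_t$. Integrating over $y$ gives the result. Q.E.D.

## 4. Steady Convergence

Here is an outline of what follows. A *basic combination* is a Boolean combination of purely universal sentences.

POSITIVE RESULTS

Thm 1. If each sentence has a tester, some credal learner is steady.

Thm 2. If in addition $\Omega$ is compact, some Bayesian learner is steady.

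Cor 1. On basic combinations, $O(|s|)$ reversals across a fixed interval suffice.

Cor 2. Keeping any $k$ accepted basic combinations consistent with the evidence costs $O(k(|s|+\log k))$ retractions.

Thm 3. One algorithm serves all recursively enumerable background theories, if coherence is relative to the theorems proved so far.

NEGATIVE RESULTS

Thm 4. The order of growth in Corollary 1 is optimal, and so is that in Corollary 2 unless $k$ is exponentially large.

Prop 3. For some background theories, no single prior on formulas gives bounded reversals under all orders of presentation.

### 4.1. Positive Results

THEOREM 1. *For any problem, any testers for the sentences of $L$, and any weights, there is a steady credal learner.*

The learner places its doubts where the guards have least at stake. Since the set of available credences only shrinks, the guards together cannot gain on the next step. There is an apparent circle, because the stakes depend on the doubts, but one minimization resolves it.

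*Proof.* We define $p_\sigma$ by recursion on $t=\mathrm{length}(\sigma)$. The history and the earlier credences determine $a_t(i)$, $A_t(i)$ and $R_t(i)$ for each guard $i$. If $i$ guards $s$, put $d_i(p)=|p(s)-a_t(i)|$. This is affine in $p$, being either $p(s)$ or $1-p(s)$. Let $q_i(d)$ be the stake that rule 1 prescribes for doubt $d$. It is continuous in $d$ and bounded by $A_t(i)$.

Let $p_\sigma$ minimize, over the compact set $C_\sigma$, the continuous function
$$\Phi(p)=\sum_i\int_0^{d_i(p)}q_i(x)\,dx.$$
Then $Q_t(i)=q_i(d_i(p_\sigma))$. Define the *weighted doubt*
$$D_\sigma(p)=\sum_iQ_t(i)\,d_i(p).\tag{4}$$
For $p\in C_\sigma$, the right derivative of $\Phi(p_\sigma+\lambda(p-p_\sigma))$ at $\lambda=0$ is nonnegative. By dominated convergence it equals $D_\sigma(p)-D_\sigma(p_\sigma)$. So, with room to spare,
$$D_\sigma(p_\sigma)\le D_\sigma(p)+2^{-t-1}\qquad\text{for all }p\in C_\sigma.\tag{5}$$

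Now let $e\in\Omega$ and $\sigma=e_t$. Since $\sum_iG_t(i)=D_\sigma(p_\sigma)-D_\sigma(p_{e_{t+1}})$, taking $p=p_{e_{t+1}}$ in (5) gives (I).

Next take $p=v_e$. A guard whose presumption is wrong belongs to $B_t$, so $D_\sigma(v_e)\le\sum_{i\in B_t}A_t(i)$. The left side of (II) is at most $D_\sigma(p_\sigma)$. So (II) holds, and Proposition 1 applies. Q.E.D.

The learner just defined need not update by conditioning. We now show that conditioning can do as well when $\Omega$ is *compact*. This means that each history has finitely many one-step extensions, and that a sequence belongs to $\Omega$ whenever all its initial segments are histories.

The usual setting for Bayesian convergence theorems is of this kind. Fix a countable domain, interpretations of the constants and function symbols, an assignment of the variables onto the domain, and a list of all atomic formulas. Let the predicates be interpreted in any way that satisfies a given universal theory, and let the atoms be reported in the listed order. The permitted interpretations form a closed subset of a product of two-point spaces, and $\Omega$ is a continuous image of it. In this case, conditioning on a history is just conditioning on the facts it reports.

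THEOREM 2. *Let $\Omega$ be compact. For any testers for the sentences of $L$, and any weights, there is a countably additive probability measure $\mu$ on $\Omega$, positive on every history, such that for every $e\in\Omega$ and every $s\in L$, $\mu(s\mid e_t)$ converges to $v_e(s)$ and obeys the bound (1).*

A Bayesian's present credence must be an average of her possible future credences, so she cannot choose them one at a time. Instead we arrange that she expects, almost with certainty, whichever datum would most profit the guards. Since their expected profit is zero, no datum profits them much. This gives (I). To get (II) we let the true environment run to a distant horizon and reveal the truth there. Excessive doubt today would become a profit for the guards by then.

*Proof.* If $\sigma$ has length $t$ and has $b$ one-step extensions, let $\Delta_\sigma$ be the set of probability distributions on these extensions that give each at least $4^{-t}/b$.

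*A finite horizon.* Fix $n\ge1$. Let $Z$ be the product of the sets $\Delta_\sigma$, for histories of length less than $n$, and the sets $C_\sigma$, for histories of length $n$. It is a nonempty compact convex subset of a locally convex space.

A point $z\in Z$ specifies distributions $\pi_\sigma$ before the horizon and credences $p_\sigma$ at the horizon. Define the earlier credences backward by
$$p_\sigma=\sum_\tau\pi_\sigma(\tau)\,p_\tau,\tag{6}$$
where $\tau$ ranges over the one-step extensions of $\sigma$. Then $p_\sigma\in C_\sigma$. Now run the guards forward along each history, and define $D_\sigma$ by (4). The number $D_\sigma(p)$ is affine in $p$ and jointly continuous in $z$ and $p$. If $\sigma$ has length $t$, it lies in $[0,2^{t-1}]$.

Let $\Gamma(z)$ be the set of $z'\in Z$ that meet the following conditions, in which $D_\sigma$ and $p_\tau$ are computed from $z$:

- Before the horizon, $\pi'_\sigma$ minimizes $\sum_\tau\pi(\tau)D_\sigma(p_\tau)$ over $\pi\in\Delta_\sigma$.
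- At the horizon, $p'_\sigma$ minimizes $D_\sigma$ over $C_\sigma$.

The correspondence $\Gamma$ has nonempty convex values and a closed graph. Every such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Fan 1952; Glicksberg 1952). Take $z\in\Gamma(z)$.

Let $\sigma$ have length $t<n$. The distribution $\pi_\sigma$ gives total probability at most $4^{-t}$ to extensions that fail to minimize $D_\sigma(p_\tau)$. So by (6),
$$D_\sigma(p_\sigma)\le\min_\tau D_\sigma(p_\tau)+2^{-t-1}.$$
If $\sigma$ has length $n$, then $D_\sigma(p_\sigma)\le D_\sigma(v_e)$ for every $e\in\Omega$ extending $\sigma$.

Fix $e\in\Omega$, and run the guards on the sequence $p_{e_0},\dots,p_{e_n},v_e$. We have just shown that (I) holds at stages $0,\dots,n$. Hence, for $t\le n$,
$$\sum_i\sum_{r=t}^nG_r(i)\le2^{-t}.$$
If $i\notin B_t$, its presumption is correct from stage $t$ on. By Proposition 2, its inner sum is at least $Q_t(i)(d_t(i)-\theta(i))_+$. If $i\in B_t$, then by Lemma a its inner sum is at least $V_{n+1}(i)-V_t(i)\ge-5A_t(i)$. So (II) holds for every $t\le n$.

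*Removing the horizon.* Choose a fixed point for each $n$. There are countably many histories, so along some subsequence all the $\pi_\sigma$ and all the $p_\sigma$ converge. Use the same names for the limits. They satisfy (6), and $\pi_\sigma\in\Delta_\sigma$.

For fixed $e$ and $t$, conditions (I) and (II) are weak inequalities between continuous functions of $p_{e_0},\dots,p_{e_{t+1}}$. They hold whenever the horizon exceeds $t$, so they hold in the limit. By Proposition 1, $p_{e_t}(s)$ converges to $v_e(s)$ and obeys (1), for every $e\in\Omega$ and $s\in L$.

*The prior.* The transition probabilities $\pi_\sigma$ determine a countably additive Borel measure $\mu$ on the infinite branches of the tree of histories. These branches are exactly the members of $\Omega$, and each history has positive probability. By (6), for $t\ge\mathrm{length}(\sigma)$,
$$p_\sigma(s)=\int p_{e_t}(s)\,d\mu(e\mid\sigma).$$
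For $s\in L$ the integrand converges everywhere to $v_e(s)$. By bounded convergence, $p_\sigma(s)=\mu(s\mid\sigma)$. Q.E.D.

For basic combinations, Kelly and Glymour's rule of "verifutation" provides testers that work in all environments. Count a universal component as true until the evidence reports all the atoms of some instance and makes that instance false. Then evaluate the combination by truth tables. Each component changes value at most once, so $m(s,e)\le|s|$. With the weights $(2\kappa)^{-|s|}$ we obtain:

COROLLARY 1. *For any $\Omega$, some credal learner converges on all basic combinations $s$ and makes $O((|s|+\log(1/\varepsilon))/\varepsilon)$ reversals on $s$ across any interval of width $\varepsilon$, in every environment. The implied constant depends only on $\kappa$. If $\Omega$ is compact, the learner may be taken to be Bayesian.*

Theorem 1 also has a consequence that makes no mention of probability.

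DEFINITION 5. An *acceptance rule* assigns a subset of $L$ to each history. It *converges* iff, in each environment, every true sentence is eventually always accepted and every false one is eventually never accepted. It is *$k$-consistent* iff any $k$ or fewer sentences accepted together are jointly consistent with the current evidence. It *retracts* $s$ whenever it accepts $s$ at one stage and not at the next.

COROLLARY 2. *Given testers, weights and $k\ge2$, there is a convergent $k$-consistent acceptance rule that retracts $s$ only $O(k(m(s,e)+\log(1/w(s))+\log k))$ times in $e$. For basic combinations, $O(k(|s|+\log k))$ retractions suffice.*

*Proof.* Take a steady credal learner. Accept $s$ when its credence reaches $1-1/(2k)$, and retain it until its credence falls to $1-1/k$ or below. This rule converges. Each retraction completes a reversal across an interval of width $1/(2k)$, so (1) gives the bound.

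If $j\le k$ sentences are accepted together, their credences sum to more than $j-1$. Were they jointly inconsistent with $\sigma$, their values would sum to at most $j-1$ under each $v_e$ with $e$ extending $\sigma$, and hence throughout $C_\sigma$. Q.E.D.

So far our learners are logically omniscient. But the proof of Theorem 1 does not care why the set of possibilities shrinks, so a new proof may be treated like a new observation. Call a formula *prime* if it is atomic or begins with a quantifier. A *valuation* assigns truth values to the prime formulas arbitrarily and to the others by truth tables.

THEOREM 3. *Fix a recursive vocabulary with identity. There is an algorithm with the following properties. Given an index for a recursively enumerable theory $T$, and an initial segment $\sigma$ of length $t$ of an environment for a model of $T$, it outputs a finite rational mixture $p_\sigma$ of computable valuations, each satisfying $\sigma$ and the first $t$ theorems of $T$. In every environment for a countable model of $T$:*

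*(a) it converges to the truth on every sentence that has a tester, effective or not, over the class of all such environments;*

*(b) on each basic combination $s$ it makes $O((|s|+\log(1/\varepsilon))/\varepsilon)$ reversals across any interval of width $\varepsilon$.*

*Proof.* We use the following theorem of Osherson, Stob and Weinstein (1991). If $s$ has a tester over all environments for countable models of $T$, then there are universal formulas $\phi$ and $\psi$ such that $T$ proves $s\leftrightarrow\exists\bar x\,\phi$ and $\neg s\leftrightarrow\exists\bar y\,\psi$.

Enumerate all such triples $(s,\phi,\psi)$ effectively. Each yields an effective tester. List the instances of $\phi$ and of $\psi$ in one sequence, and answer 1 just in case the first instance without a reported counterexample is an instance of $\phi$. This search stabilizes on the first true instance.

Give the $j$th of these testers weight $2^{-j-1}$, for $j\geq1$. Give the verifutation tester for each basic combination $s$ weight $(2\kappa)^{-|s|}/2$. Supply each tester with its own guards. Nothing in Section 3 changes if a sentence has several testers.

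Let $Y_\sigma$ be the set of valuations that satisfy $\sigma$ and the first $t$ theorems of $T$. In the proof of Theorem 1, replace $C_\sigma$ by the closed convex hull of $Y_\sigma$. These hulls shrink along $e$ and contain $v_e$. So it suffices to find effectively a point satisfying (5), and for this it suffices that
$$E(p)=\max_{y\in Y_\sigma}\sum_iq_i(d_i(p))\,\big(d_i(p)-d_i(y)\big)<2^{-t-1}.$$

The function $E$ is continuous, and it is at most 0 at a minimizer of $\Phi$. Membership in $Y_\sigma$ depends on finitely many prime formulas. Hence the rational mixtures of those members of $Y_\sigma$ that make only finitely many prime formulas true are dense in the hull. Some such mixture therefore satisfies the strict inequality.

For these mixtures, $E(p)$ can be computed to any desired accuracy. Each guard's state is rational and computable from the earlier outputs. The tail of the series is effectively bounded by means of $A_t\le2^tA_0$. The maximum of a finite partial sum is found by truth tables. So a dovetailed search finds a suitable mixture. Q.E.D.

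### 4.2. Negative Results

A universal sentence has a tester with at most one mind change. One might therefore hope to remove the term $|s|$ from our bounds for such sentences. This is impossible, even with monadic predicates, unary functions and a fixed order of presentation.

THEOREM 4. *There is a compact problem in which $L$ consists of universal sentences and contains, for each $b\ge1$, a set $L_b$ of $2^b$ sentences of length $O(b)$, such that the following hold for each $k\ge2$.*

*(a) If $1/k\le\alpha<\beta<1$, every convergent credal learner makes at least $\lfloor b/\log k\rfloor$ reversals across $[\alpha,\beta]$ on some true member of $L_b$, in some environment.*

*(b) Every convergent $k$-consistent acceptance rule retracts some true member of $L_b$, in some environment, at least*
$$(k-1)\ln\left(1+\frac{2^b-1}{k}\right)$$
*times. If $k\ge2^b$, it does so at least $2^b-1$ times.*

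The adversary uses a sorites. He exhibits a chain whose first member has a property that its last member lacks. Each link is governed by one of the learner's hypotheses, so one of these must be false. The learner is in the position of Makinson's (1965) author of a preface. Only after she has assigned the blame does the adversary decide where the chain breaks.

*Proof.* The vocabulary has monadic predicates $P$ and $M$ and unary function symbols $f,g_0,g_1$. For $u\in\{0,1\}^b$, let $g_u$ be the corresponding composition of $g_0$ and $g_1$. Let $L_b$ consist of the sentences
$$s_u:\quad\forall x\,[(M(g_ux)\ \&\ P(x))\to P(fx)],$$
and let $L$ be the union of the $L_b$. Write $N=2^b$.

The domain is the algebra freely generated under $f,g_0,g_1$ by countably many generators. The elements built from one generator form its *component*. Fix an assignment of the variables onto the domain. A *world* is an interpretation of $P$ and $M$.

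A *chain of type $b$* on a generator $c$ is a list of atoms expressing the facts $P(c)$, $P(f^Nc)$, and $M(g_uf^jc)$ for all $u\in\{0,1\}^b$ and $0\le j<N$. We fix the order of presentation by alternating single atoms, taken from a complete enumeration, with *blocks*. A block of type $b$ consists of $N^2$ chains of type $b$, on distinct generators whose components have not yet been mentioned. Each type of block is to occur infinitely often. Let $\Omega$ consist of the environments that report some world in this order. It is compact.

To *display* a nonempty $U\subseteq L_b$ on a chain, list $U$ as $s_{u_0},\dots,s_{u_{N-1}}$, with repetitions if necessary. Report that $P(c)$ and each $M(g_{u_j}f^jc)$ are true and that the other atoms of the chain are false. The members of $U$ are now jointly inconsistent with the evidence, since with it they would carry $P$ from $c$ to $f^Nc$.

To *break* the chain at $s_{u_j}$, make $P$ true of exactly $c,fc,\dots,f^jc$ in this component, and make $M$ true in it only where so reported. This agrees with the report. It makes $s_{u_j}$ the only member of $L_b$ with a counterexample in the component.

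Both adversaries work in rounds, starting from the world in which $P$ and $M$ are empty. In a round, the adversary follows the current world up to the start of a suitable block of type $b$. He displays some sets on its chains and then breaks these chains. This alters the world only on previously unmentioned components. So the new world agrees with all the evidence given. After the last round he follows the final world forever.

(a) Let $r=\lfloor b/\log k\rfloor$, and begin with $k^r$ members of $L_b$ as candidates. In each round all candidates are true in the current world. By convergence, the adversary can wait for a block at whose start they all have credence at least $\beta$. He divides them into groups of $k$ and displays every pair within each group.

Now at most one member of each group can be true, so some member has credence at most $1/k$. He retains one such member of each group as a candidate, and breaks each chain at a sentence not retained. After $r$ rounds one candidate remains. It is true, and its credence fell across $[\alpha,\beta]$ in every round.

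(b) Call a member of $L_b$ *live* if it is true in the current world. Suppose $n\ge2$ are live. The adversary waits for a block at whose start all are accepted, and divides them into $\lceil n/k\rceil$ nonempty groups of size at most $k$.

He treats each group as follows. He displays it. By $k$-consistency, some member is then not accepted. He removes that member and displays the remainder, and continues until he has displayed a singleton. Then he breaks all of the group's chains at this last sentence, which occurs in each of them. The round uses $n$ chains. It leaves $n'=n-\lceil n/k\rceil\ge1$ sentences live, and each of these was retracted during the round.

Suppose that it takes $r$ rounds to reach a single live sentence. That sentence is true and has been retracted at least $r$ times. If $k\ge N$, then $r=N-1$. In general $\lceil n/k\rceil\le(n+k-1)/k$, so
$$n'+k-1\ge(1-1/k)(n+k-1).$$
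Thus $k\ge(1-1/k)^r(N+k-1)$. Since $\ln(k/(k-1))\le1/(k-1)$, the stated bound follows. Q.E.D.

For $2\le k\le2^{b/2}$, part (b) and Corollary 2 show that the optimal worst-case number of retractions on $L_b$ is of exact order $kb$. The proof of Corollary 2 turns any convergent credal learner into a $k$-consistent rule. So in the same range, with $\varepsilon=1/(2k)$, every such learner can be forced into $\Omega(b/\varepsilon)$ reversals across $[1-2\varepsilon,1-\varepsilon]$. The product of $|s|$ and $1/\varepsilon$ in Corollary 1 is therefore optimal as well.

Part (b) also applies to any *AE* learner whose conjectures are consistent with the evidence, as are those of the learner in Kelly and Glymour's Proposition 4. The consequences of its conjectures form a rule that is $k$-consistent for every $k$. So on one and the same problem, such a learner needs $2^b-1$ retractions, while the Bayesian of Theorem 2 makes $O(b)$ reversals across any fixed interval.

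The prior in Theorem 2 is fitted to the order of presentation. Our last result shows that some such fitting is needed.

PROPOSITION 3. *Let $T$ be the sentence $\forall x\forall y\,[P(h(x,y))\leftrightarrow\neg(P(x)\,\&\,P(y))]$, and let $c$ be a constant. Let $\Pr$ be a probability on formulas that gives 1 to the consequences of $T$ and a positive value to all finite evidence consistent with $T$. For each $n$ there is an environment for a model of $T$ in which conditioning $\Pr$ on the conjunction of the data produces $n$ reversals on $P(c)$ across $[1/4,3/4]$.*

*Proof.* Given $T$, each Boolean combination of $P(c),P(x_0),P(x_1),\dots$ is equivalent to an atom. If the combination is truth-functionally consistent, it is satisfiable in a two-element model of $T$, and so it has positive probability.

Choose consistent, pairwise incompatible conjunctions $H_0,\dots,H_n$ of these atoms and their negations. Let $H_j$ contain $P(c)$ for even $j$ and $\neg P(c)$ for odd $j$. Conjoining a fresh atom, with the less probable sign, reduces the probability of a conjunction by at least half. So we may arrange in succession that $\Pr(H_{j+1})\le\Pr(H_j)/4$.

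For $j=0,\dots,n$, let datum $j$ be an atom equivalent to $H_j\vee\dots\vee H_n$. These data are jointly satisfiable in a two-element model of $T$, so they begin an environment for it. After datum $j$, the conditional probability of $H_j$ is at least $(1+1/4+1/16+\cdots)^{-1}=3/4$. Q.E.D.

## 5. Extensions and Limits

### 5.1. Other Kinds of Evidence

Theorems 1 and 2 use no property of first-order syntax. They apply to any countable family of yes-or-no questions that are decidable in the limit from streams over a countable alphabet, with compactness assumed in Theorem 2. In particular, they apply when the evidence includes quantified formulas.

### 5.2. Open Questions

We do not know whether Theorem 2 holds without compactness. Proposition 3 does not settle this, since a prior over environments can treat the order of the data as evidence. Nor have we determined when the prior of Theorem 2 can be computable. The effective learner of Theorem 3 is not claimed to be Bayesian, and it respects only the theorems it has seen. Finally, our bounds concern how often opinion reverses itself. They do not say when the last reversal comes.

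### 5.3. Summary

Learning theorists judge a method by what it does in every world compatible with the background knowledge. By that standard there is a reason to have degrees of belief. Keeping an entire theory consistent with the evidence can make a learner retract a true law exponentially often in its length. Coherent degrees of belief can answer the same questions, with the same respect for the evidence, while crossing any fixed interval only linearly often.
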